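# How Many Idlers Come for Free? The Exact Worker–Idler Trade-off in Noiseless Non-Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who sees only the performance of teams may want both to clear many participants as workers and to name some as idlers, with no mistake on either list. We determine the leading-order number of tasks needed to do both. The setting is noiseless and non-adaptive, with a uniformly random set of $K=N^{\theta+o(1)}$ idlers among $N$ participants, where $K$ is known and $0<\theta<1$.

For fixed $0\le b<1-\theta$ and $0\le\delta<1$, clearing all but $N^{1-b+o(1)}$ participants while naming $(\delta+o(1))K$ idlers has a sharp threshold at $c^*K\ln N$ tasks. The constant $c^*$ is the value of a linear program with five constraints. Below the threshold, every design fails with high probability. Above it, a design that keeps some participants in fixed squads succeeds, using an exhaustive-search decoder. We also find exactly what fraction of the idlers can be named at no leading-order cost beyond that of clearing the workers.

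## Introduction

In collaborative crowdsourcing, the requester grades the work of a team and cannot see who contributed to it. Ojha and Talukdar (2016) model this as group testing: a team is unsatisfactory when it contains an idler. Classifying everyone is expensive, so they seek only $L$ workers and $D$ idlers. Their algorithm Red-CoBa sets the number of tasks according to $L$ alone, and then reads idlers off the same outcomes.

How many idlers can such a by-product contain? Their Theorem 2 bounds $D$, but in the regime studied here, with $b>0$, that bound is $K-O(1)$ and excludes almost nothing. Later work suggests the opposite answer. The standard random designs cannot identify any constant fraction of the idlers until they can identify nearly all of them (Coja-Oghlan et al. 2022).

The truth lies between these extremes. Suppose that $K\approx\sqrt N$ and that all but $N^{3/4}$ participants must be cleared. This alone takes about $0.520\,K\ln N$ tasks. At the same leading-order cost, a suitable design also names a third of the idlers, and no design names 34% of them.

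Our contributions, all for noiseless non-adaptive tasks, are:

- A design in which the same tasks serve both goals (Theorem 1).
- A matching lower bound for all designs and decoders, under which the success probability tends to zero (Theorem 2).
- An explicit condition for a given fraction of the idlers to be free (Theorem 3).

We first review earlier work and fix the model. We then state the results, evaluate them on examples and discuss their limits. The proofs are in the Appendix.

## Related Work

**Subsets of Workers.** Sharma and Murthy (2017; 2018) bound the number of tests needed to find $L$ non-defective items. Scarlett and Cevher (2017) study the equivalent problem of listing a superset of the defectives.

**Subsets of Idlers.** Bshouty and Haddad-Zaknoon (2023) and Bshouty (2026) bound the order of the number of tests needed to find some defectives. Truong, Aldridge, and Scarlett (2020) find the threshold for recovering a fraction of them when errors of both kinds are allowed. Their work, Niles-Weed and Zadik (2021), and Coja-Oghlan et al. (2022) establish the all-or-nothing behaviour of Bernoulli and constant-column designs in which half the tests are positive.

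**One-Sided Guarantees.** The closest work is by McMorrow and Scarlett (2025). They determine the threshold for outputting a subset of the defectives and, separately, that for a superset of size $K^{1+o(1)}$. We ask one set of tests for both a subset and a superset, and allow the superset to be polynomially larger. To our knowledge, the threshold for this joint problem was not known. In general it is neither the maximum nor the sum of the two separate thresholds.

**Techniques.** Several of our ingredients have earlier sources.

- Merging items into larger units is common in fast decoding (Price and Scarlett 2020).
- Giving each item a fixed number of random tests follows Johnson, Aldridge, and Scarlett (2019).
- Treating distant and nearby false solutions separately follows Coja-Oghlan et al. (2020). Our last decoding step is a penalized form of McMorrow and Scarlett's local search.
- Lower bounds through correlation inequalities go back to Mézard and Toninelli (2011), and were developed by Coja-Oghlan et al. (2021).
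- Lemma 3 is a multi-party form of the wringing argument of Dueck (1981) and Ahlswede (1982).

The main new difficulty is that the decoder chooses which idlers to name after seeing the outcomes. We handle this by combining wringing with a correlation bound that survives conditioning (Lemma 2).

## Problem Formulation

**Motivating Problem:** An editor assigns all articles to teams in advance. After grading them, she wants to pay most of the contributors and dismiss some of the idlers. She must neither pay an idler nor dismiss a worker. Everyone else can wait.

**Notations:** The set $I$ of idlers is a uniformly random $K$-subset of the $N$ participants, and $K$ is known. A *scheme* chooses teams $G_1,\dots,G_M$ in advance, possibly at random. Team $t$ is *unsatisfactory* ($Y_t=1$) if it meets $I$, and *satisfactory* ($Y_t=0$) otherwise. This is the model of Ojha and Talukdar with both noise parameters zero.

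From $Y$ the scheme outputs sets $S_{\mathcal W}$ and $S_{\mathcal I}$. It *succeeds* if
$$S_{\mathcal W}\cap I=\emptyset,\qquad |S_{\mathcal W}|\ge L,\qquad S_{\mathcal I}\subseteq I,\qquad |S_{\mathcal I}|\ge D.$$
We let $N\to\infty$ with
$$K=N^{\theta+o(1)},\qquad N-L=N^{1-b+o(1)},\qquad D=(\delta+o(1))K, \tag{1}$$
where $0<\theta<1$, $0\le b<1-\theta$ and $0\le\delta<1$ are fixed. We write w.h.p. for "with probability tending to 1". Put
$$\ell=\ln N,\qquad a=1-\theta,\qquad \beta=\min(b,\theta),\qquad g(z)=-\ln(1-e^{-z}).$$
Entropies are in nats, and $h$ is the binary entropy function.

**The Threshold Constant:** A *type* is a pair $(x,y)\in[0,\infty]^2$. It describes a team that contains, on average, $x$ idlers who will be named and $y$ who will not. Write $z=x+y$. Define $c^*(b,\delta)$ as the minimum of $\sum_jw_j$ over finite lists of types $(x_j,y_j)$ and weights $w_j>0$ satisfying

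$$\sum_j w_j\,x_j\,g(z_j)\ge\delta\beta, \tag{2}$$
$$\sum_j w_j\,y_j\,g(z_j)\ge(1-\delta)\beta, \tag{3}$$
$$\sum_j w_j\,e^{-y_j}h(e^{-x_j})\ge\delta a, \tag{4}$$
$$\sum_j w_j\,e^{-x_j}h(e^{-y_j})\ge(1-\delta)b, \tag{5}$$
$$\sum_j w_j\,h(e^{-z_j})\ge\delta a+(1-\delta)b. \tag{6}$$

Denote the five functions of $(x,y)$ on the left by $\Phi_1,\dots,\Phi_5$. They extend continuously to the compact set $[0,\infty]^2$, because $zg(z)\to0$ as $z\to0$ and as $z\to\infty$. So the minimum is attained. As in any linear program with five constraints, five types suffice.

Constraints (2) and (3) say that few idlers of either kind are hidden behind other idlers in all their teams. Constraints (4)–(6) say that the outcomes carry enough information about each kind, and about both together.

## Identifying Workers and Idlers Together

### Designs with Squads

The **Squad algorithm** rests on one observation. An idler who will not be named still spoils teams, and this obscures the idlers who will be. If he always works with the same squad, the decoder can remove his effect by identifying only the squad. That costs about $b\ell$ nats, whereas identifying him costs about $a\ell$.

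**Steps involved in the Squad algorithm:** The inputs are $b$, $\delta$, weighted types in $(0,\infty)^2$, and small constants $\tau,\gamma>0$.

1. Make $\lceil\delta N\rceil$ participants *solos*. Divide the others as evenly as possible into $\lceil KN^b\rceil$ *squads*. Solos and squads are both called *units*.
2. For each $j$, create a block of $M_j=\lceil w_jK\ell\rceil$ teams. In this block each solo makes $\lceil w_jx_j\ell/\delta\rceil$ picks, and each squad makes $\lceil w_jy_j\ell/(1-\delta)\rceil$. All picks are independent and uniform. All members of a unit join the teams it picks.
3. Find a set $\tilde\Sigma$ of units that meets exactly the unsatisfactory teams, with at most $(\delta+1/\ell)K$ solos and at most $(1-\delta+1/\ell)K$ squads.
4. Among sets $\Sigma'$ of units with $|\Sigma'\triangle\tilde\Sigma|\le4\gamma K$, let $\hat\Sigma$ maximize
$$\#\{\text{unsatisfactory teams met by }\Sigma'\}-\tau\ell\,|\Sigma'|.$$
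5. Name the solos in $\hat\Sigma$. If $b\le\theta$, clear all members of satisfactory teams. If $b>\theta$, clear everyone outside the units of $\hat\Sigma$.

**Theorem 1.** *In regime (1), for every $c>c^*(b,\delta)$, there is a scheme with at most $cK\ln N$ tasks that succeeds w.h.p.*

The scheme is the Squad algorithm, run with slightly larger $b$ and $\delta$.

### Lower Bound for All Designs

A general scheme need not designate solos. It might, for example, name whichever idlers happen to be isolated from the others. This freedom does not change the leading constant.

**Theorem 2.** *In regime (1), for every $c<c^*(b,\delta)$, the success probability of every scheme with at most $cK\ln N$ tasks tends to 0.*

The proof reveals $O(K)$ nats of side information, which is negligible next to $K\ln N$. Given this information, named and unnamed idlers enter each team almost independently. Each team then has a type, and these types must satisfy (2)–(6) in the limit.

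### Idlers at No Additional Cost

Call the fraction $\delta$ *free* if $c^*(b,\delta)=c^*(b,0)$.

**Theorem 3.** *Let $0<b<a$. Then $c^*(b,0)=c_0$, where $c_0=\max\{\beta/\ln^22,\ b/\ln2\}$. A fraction $\delta\in[0,1)$ is free if and only if*
$$\delta a\le c_0\,2^{\delta-1}h(2^{-\delta})\qquad\text{and}\qquad \delta a+(1-\delta)b\le c_0\ln2. \tag{7}$$
*If $b\le\theta$, the first condition implies the second. Some positive fraction is free exactly when $b<\theta/\ln2$.*

Two boundary values agree with McMorrow and Scarlett (2025). The value $c^*(0,\delta)=\delta a/\ln2$ is their subset threshold, and the limit of $c_0$ as $b\to a$ is their superset threshold.

## Numerical Illustration

The figures below are evaluations of (7).

**Q1: When does a fraction become free?** For $b\le\theta$, the answer depends only on $b/a$. The last row shows what counting the total information, the second condition in (7), would wrongly suggest.

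| Fraction $\delta$ | 0.01 | 0.1 | 1/3 | 1/2 | $\to1$ |
|---|---|---|---|---|---|
| Least $b/a$ at which $\delta$ is free | 0.231 | 0.365 | 0.499 | 0.562 | 0.693 |
| Value suggested by counting | 0.022 | 0.184 | 0.430 | 0.530 | 0.693 |

**Q2: How much does sharing tasks save?** Take $\theta=1/2$, $b=1/4$ and $\delta=1/3$. Running an optimal scheme for each goal costs $0.761\,K\ln N$ tasks. Solving the subset problem on a third of the population and clearing only among the rest already costs $0.587\,K\ln N$. The optimum for the joint problem is $0.520\,K\ln N$.

## Discussion on Relevance and Limitations

**Wider Relevance:** Red-CoBa assigns all participants to teams independently and in the same way. The Squad algorithm deliberately makes some participants indistinguishable, so that others can be identified. Theorem 2 also holds when satisfactory teams are independently misgraded, since a noiseless decoder can simulate that noise. We do not claim that it is tight in that case.

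**Limitations of this model:** Steps 3 and 4 use exhaustive search, and we do not know whether $c^*$ can be reached in polynomial time. The results concern leading constants, so a free fraction may still cost $o(K\ln N)$ tasks. They do not cover adaptive team formation or idlers who sometimes go unnoticed.

## Conclusion

For noiseless non-adaptive tasks in regime (1), we found the sharp threshold for clearing workers and naming idlers with the same teams. Obtaining idlers as a by-product, as Ojha and Talukdar proposed, is possible even in a design that is optimal for workers, provided $0<b<\theta/\ln2$. Condition (7) says exactly how far this can go.

## Appendix

We use two standard facts about independent variables (Boucheron, Lugosi, and Massart 2013).

- *Harris's inequality:* the probability of an intersection of increasing events is at least the product of their probabilities.
- *The Efron–Stein inequality:* $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever each $Z_j$ is a function of the variables other than the $j$th.

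Put $\varphi(v)=e^vh(e^{-v})$. Then $\varphi(0)=0$, and
$$\varphi'(v)=e^vg(v)=\sum_{k\ge1}e^{-(k-1)v}/k$$
is decreasing, so $\varphi$ is concave. Moreover,
$$\Phi_3=e^{-z}\varphi(x),\qquad\Phi_4=e^{-z}\varphi(y),\qquad\Phi_5=e^{-z}\varphi(z).$$
Auxiliary constants are local to each theorem's proof.

### Proof of Theorem 1

Take an optimal list and add the type $(1,1)$ with a small weight. All five constraints become strict. By continuity, they stay strict if we move the types slightly into $(0,\infty)^2$ and slightly increase $b$ and $\delta$.

We may therefore assume that $0<b<a$, $0<\delta<1$, $\sum w_j<c$, and that (2)–(6) are strict. It suffices to show that w.h.p. the algorithm makes no mistake, names $(\delta-o(1))K$ idlers, and leaves at most $N^{1-b+o(1)}$ participants uncleared.

Call a unit *bad* if it contains an idler and *good* otherwise. Let $\Sigma$ be the set of bad units. W.h.p. the number of bad solos is within $K/\ell$ of $\delta K$. The expected number of pairs of idlers sharing a squad is $O(KN^{-b})$, so w.h.p. there are $(1-\delta+o(1))K$ bad squads. Fix such an $I$. Then $\Sigma$ is a valid choice in Step 3, and only the picks remain random. Let $\Delta=O(\ell)$ bound the number of picks of any unit.

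**Step 3 is approximately correct.** For comparison, consider a *Poisson design*, in which each prescribed number of picks is replaced by an independent Poisson variable with that mean. All memberships of units in teams are then independent. A unit has exactly its prescribed numbers of picks with probability $\ell^{-O(1)}$. So an event concerning at most $3K$ units is at most $e^{O(K\ln\ell)}$ times more likely in our design than in the Poisson design.

Let $E\subseteq\Sigma$ contain a fraction $s$ of the bad solos and a fraction $s'$ of the bad squads. Put $v_j=sx_j+s'y_j$. In the Poisson design, the number of teams in block $j$ missed by $\Sigma\setminus E$ is binomial, with mean $(e^{-z_j+v_j}+o(1))M_j$. Call $\Sigma\setminus E$ *typical* if this number is within $\ell^{-1/4}M_j$ of that mean for every $j$.

By Hoeffding's inequality, typicality fails with probability $e^{-\Omega(K\sqrt\ell)}$ in the Poisson design. This absorbs both the comparison factor and a union bound over the at most $2^K$ sets $E$. So in our design, w.h.p. every subset of $\Sigma$ is typical.

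Fix such picks for $\Sigma$. Consider a candidate $(\Sigma\setminus E)\cup E'$ obeying the size limits of Step 3, where $E'$ consists of good units. In block $j$, the set $E'$ must miss the $n_0$ satisfactory teams and meet the $n_1$ other teams missed by $\Sigma\setminus E$. In the Poisson design, this has probability at most
$$\max_{0\le\rho\le1}\rho^{n_0}(1-\rho)^{n_1}=\exp\!\Big(-(n_0+n_1)\,h\big(\tfrac{n_0}{n_0+n_1}\big)\Big)=\exp\!\big(-M_j(e^{-z_j}\varphi(v_j)+o(1))\big).$$

For $n\ge K$, an $n$-set has at most $(n/K)^ke^K$ subsets of size at most $k$, since $\sum_i\binom ni(K/n)^i\le e^K$. The set $E'$ has at most $(s\delta+o(1))K$ solos and $(s'(1-\delta)+o(1))K$ squads. Hence, in our design, the probability that some $E'$ works for this $E$ is at most $\exp(-K\ell(\Lambda(s,s')-o(1)))$, uniformly in $E$, where
$$\Lambda(s,s')=\sum_jw_je^{-z_j}\varphi(sx_j+s'y_j)-s\delta a-s'(1-\delta)b.$$

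The function $\Lambda$ is concave on $[0,1]^2$ and vanishes at the origin. By (4)–(6), it is positive at the other three corners. Thus $\Lambda\ge\xi\max(s,s')$ for some $\xi>0$. If $|E|>\gamma K$, then $\max(s,s')\ge\gamma$, and a union bound excludes all such $E$. Also $|\tilde\Sigma|\le|\Sigma|+o(K)$. So for every fixed $\gamma>0$, w.h.p.
$$|\tilde\Sigma\triangle\Sigma|\le3\gamma K. \tag{8}$$

**Most units have many private teams.** A team picked by a unit $\nu$ is *private* to $\nu$ if it is missed by $\Sigma\setminus\{\nu\}$. Given typical picks of $\Sigma\setminus\{\nu\}$, the picks of $\nu$ are private independently, with probability $e^{-z_j}+o(1)$ in block $j$. Summing over the possible sets of private picks, a solo has at most $3\tau\ell$ of them with probability at most
$$\exp\Big(-\ell\Big[\tfrac1\delta\sum_jw_jx_jg(z_j)-O\big(\tau\ln\tfrac1\tau\big)-o(1)\Big]\Big).$$
The same holds for a squad, with $y_j$ and $1-\delta$ in place of $x_j$ and $\delta$. Since (2) and (3) are strict, we can fix $\tau,\xi'>0$, independent of $\gamma$, so that both bounds are at most $N^{-\beta-\xi'}$.

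A unit repeats an earlier pick two or more times with probability $O(\Delta^4/K^2)$, so w.h.p. no bad unit does. Call a bad unit *weak* if it has fewer than $2\tau\ell$ distinct private teams. By Markov's inequality, w.h.p.:

- (i) There are at most $KN^{-\beta-\xi'/2}$ weak units. Thus there are $o(K)$ of them, and none if $b>\theta$.
- (ii) The good units that lie in no satisfactory team contain at most $N^{1-\beta}$ participants in total.

**Step 4 removes all false units.** Let $F=\hat\Sigma\setminus\Sigma$, and let $E$ be the set of non-weak bad units outside $\hat\Sigma$. By (8), $|E|\le7\gamma K$. By (8) and (i), the set $\Sigma^+=(\hat\Sigma\setminus F)\cup E$ is a candidate in Step 4. Let $Q(E)$ be the set of teams containing a weak unit or a unit of $E$.

Compare both candidates with $\hat\Sigma\cap\Sigma$. The set $\Sigma^+$ meets at least $2\tau\ell|E|$ further unsatisfactory teams. Every further unsatisfactory team met by $\hat\Sigma$ lies in $Q(E)$. Since $\hat\Sigma$ scores at least as much as $\Sigma^+$,
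$$\#\{\text{picks of units of }F\text{ that land in }Q(E)\}\ge\tau\ell\,(|E|+|F|). \tag{9}$$

Now condition on the picks of $\Sigma$, subject to (i). Consider any fixed pair of a set $E$ of at most $7\gamma K$ bad units and a set $F$ of good units, with $|E|+|F|=k\ge1$. We have $|Q(E)|\le8\gamma K\Delta$. So each pick of $F$ lands in $Q(E)$ with probability at most $C_0\gamma$, where $C_0$ does not depend on $\gamma$. For small enough $\gamma$, (9) has probability at most
$$2^{k\Delta}(C_0\gamma)^{\tau\ell k}\le N^{-2k}.$$
There are at most $N^k$ such pairs. Summing over $k$ shows that w.h.p. $E=F=\emptyset$. Hence $\hat\Sigma\subseteq\Sigma$, and $\hat\Sigma$ omits only weak units.

The algorithm therefore names $(\delta-o(1))K$ participants, all of them idlers. The bad units contain $O(N^{1-b})$ participants in total. If $b\le\theta$, the cleared participants are certainly workers, and (ii) bounds the number of others left uncleared. If $b>\theta$, then $\hat\Sigma=\Sigma$ by (i), so exactly the members of good units are cleared. □

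### Proof of Theorem 2

Let $c>0$. Suppose that, along a subsequence of $N$, schemes with at most $cK\ell$ tasks succeed with probability bounded away from zero. We show that $c\ge c^*(b,\delta)$. By averaging, we may take the schemes to be deterministic. Put $p=K/N$.

**Reductions.** W.h.p. every team larger than $\ell^2/p$ is unsatisfactory, since each is satisfactory with probability at most $e^{-\ell^2}$. Delete these teams and let the decoder assume that outcome.

At most $cN\ell^3$ memberships remain. So the set $J$ of participants in more than $\ell^4$ teams has size at most $cN/\ell$. By Markov's inequality and averaging, some value of $I\cap J$ of size at most $K/\sqrt\ell$ leaves the conditional success probability bounded away from zero. Fix that value and remove $J$. The remaining idlers form a uniformly random set of known size, and the decoder can reconstruct the original outcomes. Both $N$ and $K$ change by a factor $1-o(1)$, and $D$ drops by $o(K)$.

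After renaming parameters and padding with empty teams, we may assume the following.

- $M=(c+o(1))K\ell$.
- Teams have at most $2\ell^2/p$ members, and each participant is in at most $2\ell^4$ teams.
- On every input, the decoder outputs a set $A$ of exactly $D$ names and an uncleared set $U$ of size at most $N^{1-b+o(1)}$.
- The success event $A\subseteq I\subseteq U$ has probability at least a constant $\eta>0$.

Let $I^\circ$ contain each participant independently with probability $1-e^{-(1-1/\ell)p}$. Call $i$ *covered* if every team containing $i$ meets $I^\circ$, and let $\pi_i$ be the probability of this event.

**Lemma 1.** $\sum_i\pi_i\le N^{1-\beta+o(1)}$.

*Proof.* Let $Z$ count the covered participants. Suppose that $\mathbb EZ\ge N^{1-\beta+\epsilon}$ along a subsequence, for a fixed $\epsilon>0$. Let $Z_j$ be the count after deleting $j$ from $I^\circ$. Then $0\le Z-Z_j\le4\ell^6/p$.

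Deleting $j$ uncovers $i$ only if $j$ is the sole member of $I^\circ$ in a team containing $i$. Hence $\sum_j(Z-Z_j)\le2\ell^4Z$. By Efron–Stein and $\beta\le\theta$,
$$\operatorname{Var}Z\le8\ell^{10}\,\mathbb EZ/p=o\big((\mathbb EZ)^2\big).$$
So w.h.p. $Z\ge\mathbb EZ/2$, which is much larger than $K$. Also, w.h.p. $|I^\circ|\le K-K/(2\ell)$.

When $|I^\circ|\le K$, extend $I^\circ$ uniformly at random to a $K$-set. By symmetry, this set has the law of $I$. Given an $I^\circ$ with the two properties above, the number of added idlers who are covered is hypergeometric. Its mean is at least $KN^{-\beta+\epsilon-o(1)}$, which tends to infinity, and its variance is at most its mean. So w.h.p. at least $KN^{-\beta+\epsilon/2}$ idlers $i$ satisfy $Y(I\setminus\{i\})=Y(I)$.

On success, each such $i$ belongs to $U(Y(I\setminus\{i\}))$. But a randomly chosen idler, given the others, is uniform on the remaining $N-K+1$ participants. So the expected number of idlers with $i\in U(Y(I\setminus\{i\}))$ is at most $KN^{-b+o(1)}$. Since $b\ge\beta$, Markov's inequality makes the success probability tend to zero, a contradiction. □

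Fix a small $\epsilon>0$. Choose $C>1$ so that $zg(z/2)\le\epsilon\eta$ for $z\notin[1/C,C]$. Then choose $\gamma\in(0,1)$ with $4C^2\gamma\le\epsilon\eta$.

Let $\lambda_t=p|G_t|$, and call team $t$ *regular* if $1/C\le\lambda_t\le C$. Let $R_i$ be the set of regular teams containing $i$. Define
$$\psi(v)=\max\{0,-\ln(v+\gamma)\},\qquad s_i=4C\gamma|R_i|+\sum_{t\text{ irregular}:\ i\in G_t}g(\lambda_t/2).$$
On $[0,1]$, the function $\psi$ is convex, non-increasing, $(1/\gamma)$-Lipschitz and at most $\ln(1/\gamma)$. Summing team by team gives
$$p\sum_is_i\le\epsilon\eta M. \tag{10}$$

**Lemma 2.** *Fix $C',\eta'>0$. Uniformly over participants $i$ with $|R_i|\le C'\ell$ and events $\mathcal E$ with $\mathbb P(\mathcal E)\ge\eta'$,*
$$-\ln\pi_i\le\sum_{t\in R_i}\psi\big(\mathbb P(Y_t=1\mid\mathcal E)\big)+s_i+o(\ell).$$
*The event $\mathcal E$ may depend on $I$ and on additional randomness.*

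*Proof.* Let $T$ consist of the $t\in R_i$ with $\mathbb P(Y_t=1\mid\mathcal E)>\mathbb P(Y_t=1)+\gamma$. We first show that $I^\circ$ meets every team in $T$ with probability $e^{-o(\ell)}$.

For nonempty $T'\subseteq T$, conditioning on $\mathcal E$ raises the mean of $X=\sum_{t\in T'}Y_t$ by at least $\gamma|T'|$. Hence $\operatorname{Var}X\ge\eta'\gamma^2|T'|^2$.

Uniformly over sets $G$ with $p|G|\le2C$, the set $I$ misses $G$ with probability $e^{-p|G|}+o(1)$. So for regular $t,t'$,
$$\operatorname{Cov}(Y_t,Y_{t'})=e^{-p|G_t\cup G_{t'}|}\big(1-e^{-p|G_t\cap G_{t'}|}\big)+o(1)\le p|G_t\cap G_{t'}|+o(1).$$
Let $d_j$ count the teams of $T'$ that contain $j$, and put $\sigma=\eta'\gamma^2/2$. For large $N$,
$$p\sum_jd_j^2\ge\sigma|T'|^2,\qquad p\sum_jd_j\le C|T'|.$$
The terms with $d_j<\sigma|T'|/(2C)$ contribute at most $\sigma|T'|^2/2$ to the first expression. Every other term contributes at most $p|T'|^2$. So at least $\sigma/(2p)$ participants each belong to a fraction $\sigma/(2C)$ or more of the teams in $T'$.

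Choose $k=O(\ln\ell)$ with $C'\ell e^{-k\sigma/(2C)}<1$. Write $I^\circ$ as a union of $k$ independent sets, each with inclusion probability $1-e^{-(1-1/\ell)p/k}$. Expose these sets in turn, taking $T'$ to be the teams of $T$ not yet met. With conditional probability at least $\sigma/(4k)$, each set meets a fraction $\sigma/(2C)$ or more of $T'$. So all of $T$ is met with probability at least $(\sigma/4k)^k=e^{-o(\ell)}$.

For $t\in R_i\setminus T$, let $v$ be the probability that $I^\circ$ meets $G_t$. Then $v=\mathbb P(Y_t=1)+o(1)$ and $v\ge1/(2C)$. Therefore
$$\psi\big(\mathbb P(Y_t=1\mid\mathcal E)\big)\ge-\ln(v+2\gamma+o(1))\ge-\ln v-4C\gamma-o(1).$$
An irregular team is met by $I^\circ$ with probability at least $e^{-g(\lambda_t/2)}$. The lemma follows from Harris's inequality, applied to the event that all of $T$ is met and to the events for the other teams containing $i$. □

From now on, $\mathbb P^*$ and $\mathbb E^*$ are conditioned on success, and all entropies refer to $\mathbb P^*$. Let $B=I\setminus A$ be the set of unnamed idlers. Since $\mathbb P^*\le\mathbb P/\eta$,
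$$H(I)\ge K\ln(N/K)+\ln\eta. \tag{11}$$
By subadditivity and concavity, a random subset of an $n$-set with mean size $\mu$ has entropy at most
$$n\,h(\mu/n)\le\mu\ln(en/\mu)\le\mu\ln(n/K)+K. \tag{12}$$

Fix an integer $m$ with $C^2\ln(1/\gamma)/(\eta m)\le\epsilon$. Give each idler an independent uniform colour from $\{1,\dots,m\}$. Let $P_1,\dots,P_m$ be the colour classes of $A$, and $P_{m+1},\dots,P_{2m}$ those of $B$. Let $V_t^k$ indicate that $P_k$ meets $G_t$, and put $V_t=(V_t^1,\dots,V_t^{2m})$.

**Lemma 3.** *For each fixed $\zeta>0$, there is a random variable $W$ with $H(W)=O(K)$ and the following property. Let $\kappa_t$ be the total variation distance between the law of $V_t$ given $W$ and the product of its marginals. Then $\mathbb E^*\kappa_t\le\zeta$ for every $t$.*

*Proof.* For a tuple $X$, define its total correlation given $W$ by
$$\mathrm{TC}(X\mid W)=\sum_kH(X_k\mid W)-H(X\mid W)\ge0.$$
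The tuple $P=(P_1,\dots,P_{2m})$ determines $I$. So (11) and (12) give $\mathrm{TC}(P)\le2mK-\ln\eta$. Since $V_t^k$ is a function of $P_k$, for any $W$ we have
$$\mathrm{TC}(P\mid W)-\mathrm{TC}(V_t\mid W)=\sum_kH(P_k\mid W,V_t^k)-H(P\mid W,V_t)\ge\mathrm{TC}(P\mid W,V_t).$$

Start with $W$ empty. While some $t$ has $\mathrm{TC}(V_t\mid W)>\zeta^2$, append $V_t$ to $W$. Each step lowers $\mathrm{TC}(P\mid W)$ by more than $\zeta^2$. So the process stops after $O(K)$ steps, each adding at most $2m$ bits.

Finally, $\mathrm{TC}(V_t\mid W)$ is the expected relative entropy between the two laws in the statement. Pinsker's and Jensen's inequalities give the claim. □

We choose $\zeta$ below, independently of $N$. Take this $W$, and put $f_t=\mathbb P^*(Y_t=1\mid W)$. Let $\Gamma$ be the set of participants $i$ with
$$\sum_{t\in R_i}\psi(f_t)+s_i<(\beta-2\epsilon)\ell.$$
This set is a function of $W$.

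**Lemma 4.** $\mathbb E^*|I\cap\Gamma|=o(K)$.

*Proof.* We first show that $\mathbb E^*|\Gamma|=o(N)$. By Lemma 1, all but $o(N)$ participants have $\pi_i\le N^{-\beta+\epsilon}$. Consider one of them. If $|R_i|>\ell/(4C\gamma)$, then $s_i>\ell$, so $i$ is never in $\Gamma$.

Otherwise, suppose that $\mathbb P^*(i\in\Gamma)\ge\eta''$ for a fixed $\eta''>0$. Let $\mathcal E$ be the event that the scheme succeeds and $i\in\Gamma$. Then $\mathbb P(\mathcal E)\ge\eta\eta''$, and $\mathbb P(Y_t=1\mid\mathcal E)=\mathbb E^*[f_t\mid i\in\Gamma]$. Lemma 2 and the convexity of $\psi$ give
$$(\beta-\epsilon)\ell\le-\ln\pi_i\le(\beta-2\epsilon)\ell+o(\ell),$$
which is false for large $N$. So $\mathbb P^*(i\in\Gamma)\to0$ uniformly over these participants, and $\mathbb E^*|\Gamma|=o(N)$.

Now fix $r>1$. Given $W$, assign each $K$-set $S$ the weight $r^{|S\cap\Gamma|}$. The total weight is at most
$$(N+r|\Gamma|)^K/K!\le(eN/K)^Ke^{rK|\Gamma|/N}.$$
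Relative entropy with respect to the normalized weights is non-negative, so
$$H(I\mid W)\le K\ln(eN/K)+rK\,\mathbb E^*|\Gamma|/N-(\ln r)\,\mathbb E^*|I\cap\Gamma|.$$
On the other hand, $H(I\mid W)\ge H(I)-H(W)\ge K\ln(N/K)-O(K)$. Hence $\limsup\mathbb E^*|I\cap\Gamma|/K=O(1/\ln r)$. Let $r\to\infty$. □

**Assigning types.** Define $x_t,y_t\in[0,\infty]$, as functions of $W$, by
$$e^{-x_t}=\prod_{k\le m}\mathbb P^*(V_t^k=0\mid W),\qquad e^{-y_t}=\prod_{k>m}\mathbb P^*(V_t^k=0\mid W).$$
For $1\le k\le5$, put $\Psi_k=\sum_t\mathbb E^*\Phi_k(x_t,y_t)$. We show that $\Psi_k/(K\ell)$ is at least the right side of the $k$th constraint minus $O(\epsilon)$, where the implied constant depends only on $c$.

**Constraints (2) and (3).** By (10), $\mathbb E^*\sum_{i\in I}s_i\le\epsilon M$. Lemma 4 and the definition of $\Gamma$ then give
$$\sum_{t\text{ regular}}\mathbb E^*\big[|A\cap G_t|\,\psi(f_t)\big]=\mathbb E^*\sum_{i\in A}\sum_{t\in R_i}\psi(f_t)\ge(\delta\beta-O(\epsilon))K\ell. \tag{13}$$

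The number $|A\cap G_t|$ exceeds $\sum_{k\le m}V_t^k$ by at most the number of same-coloured pairs of idlers in $G_t$. For regular $t$, the $\mathbb P^*$-expectation of that number is at most $C^2/(\eta m)$. Also,
$$\sum_{k\le m}\mathbb P^*(V_t^k=1\mid W)\le\min(x_t,m),\qquad\psi(f_t)\le\psi(1-e^{-x_t-y_t})+\kappa_t/\gamma.$$
Since $\psi(1-e^{-z})\le g(z)$, we have $\min(x,m)\,\psi(1-e^{-x-y})\le\Phi_1(x,y)$ on all of $[0,\infty]^2$. By the choice of $m$,
$$\mathbb E^*\big[|A\cap G_t|\,\psi(f_t)\big]\le\mathbb E^*\Phi_1(x_t,y_t)+m\zeta/\gamma+\epsilon.$$
Take $\zeta\le\epsilon\gamma/m$. Then (13), and the same argument for $B$, give
$$\Psi_1\ge(\delta\beta-O(\epsilon))K\ell,\qquad\Psi_2\ge((1-\delta)\beta-O(\epsilon))K\ell.$$

**Constraints (4)–(6).** We have $|A|=D$, $|B|=K-D$ and $B\subseteq U(Y)$. Up to terms $o(K\ell)$, (12) gives
$$H(A)\le\delta aK\ell,\qquad H(B)\le(1-\delta)aK\ell,\qquad H(B\mid Y)\le(1-\delta)(a-b)K\ell.$$
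The set $A$ is a function of $Y$, so $(Y,B)$ determines $I$. By (11), again up to $o(K\ell)$,
$$\begin{aligned}H(Y\mid B)&\ge H(I)-H(B)\ge\delta aK\ell,\\ H(Y)&\ge H(I)-H(B\mid Y)\ge(\delta a+(1-\delta)b)K\ell,\\ H(Y\mid A)&=H(Y)-H(A)\ge(1-\delta)bK\ell.\end{aligned} \tag{14}$$

Let $A_t$ and $B_t$ indicate that $A$ and $B$ meet $G_t$, so that $Y_t=\max(A_t,B_t)$. Subadditivity gives
$$\begin{aligned}H(Y\mid B)&\le H(W)+\sum_tH(Y_t\mid B_t,W),\\ H(Y\mid A)&\le H(W)+\sum_tH(Y_t\mid A_t,W),\\ H(Y)&\le H(W)+\sum_tH(Y_t\mid W).\end{aligned} \tag{15}$$

Given $W$, the law of $(A_t,B_t)$ is within total variation distance $\kappa_t$ of that of two independent bits which vanish with probabilities $e^{-x_t}$ and $e^{-y_t}$. For those independent bits, $H(Y_t\mid B_t)$, $H(Y_t\mid A_t)$ and $H(Y_t)$ equal $\Phi_3$, $\Phi_4$ and $\Phi_5$ at $(x_t,y_t)$.

These entropies are bounded, uniformly continuous functions of a law on four points. Moreover, $\mathbb P^*(\kappa_t>\sqrt\zeta)\le\sqrt\zeta$. So for small enough $\zeta$, the three sums in (15) are at most $\Psi_3+\epsilon M$, $\Psi_4+\epsilon M$ and $\Psi_5+\epsilon M$. Since $H(W)=O(K)=o(K\ell)$, comparison with (14) gives the remaining three bounds.

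**Passing to the limit.** The vector $(\Psi_1,\dots,\Psi_5)/M$ lies in the convex hull of the range of $(\Phi_1,\dots,\Phi_5)$, which is compact. Let $N\to\infty$ and then $\epsilon\to0$, along convergent subsequences. We obtain a point of that hull which, multiplied by $c$, satisfies (2)–(6). Hence $c\ge c^*(b,\delta)$. □

### Proof of Theorem 3

With $v=e^{-z}$, we have $zg(z)=\ln v\,\ln(1-v)$. This function is symmetric about $v=1/2$. Its second derivative is
$$-\frac{\ln(1-v)}{v^2}-\frac{2}{v(1-v)}-\frac{\ln v}{(1-v)^2},$$
which is negative, by $-\ln(1-v)<v/(1-v)$ and its mirror image. So $zg(z)\le\ln^22$, with equality only at $z=\ln2$. Adding (2) and (3), and using $h\le\ln2$ in (6), gives $c^*(b,\delta)\ge c_0$.

Suppose that (7) holds, as it does when $\delta=0$. Take the single type $(\delta\ln2,(1-\delta)\ln2)$ with weight $c_0$. Constraints (2) and (3) hold because $c_0\ln^22\ge\beta$. Constraints (4) and (6) are exactly (7). Constraint (5) holds because concavity gives
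$$\tfrac12\varphi((1-\delta)\ln2)\ge\tfrac12(1-\delta)\varphi(\ln2)=(1-\delta)\ln2.$$
Hence $c^*(b,\delta)=c_0$.

Conversely, suppose that $\delta>0$ and $c^*(b,\delta)=c_0$. Constraint (6) gives the second condition in (7). Since $a>b$, it follows that $b<c_0\ln2$, so $c_0=\beta/\ln^22$. Constraints (2) and (3) must then be equalities, and every type has $z_j=\ln2$. The weighted mean of the $x_j$ is therefore $\delta\ln2$. Jensen's inequality in (4) gives $\delta a\le\frac12c_0\varphi(\delta\ln2)$, which is the first condition.

If $b\le\theta$, then $c_0\ln^22=b$. Concavity and $\varphi'(\ln2)=2\ln2$ give
$$\tfrac12\varphi(\delta\ln2)\le\ln2-(1-\delta)\ln^22.$$
Multiplying by $c_0$ shows that the first condition implies the second.

Finally, $\varphi'(v)\to\infty$ as $v\to0$, so the first condition holds for all small $\delta$. The second holds for some $\delta>0$, and then for all smaller $\delta$, exactly when $b<c_0\ln2$. This is equivalent to $b<\theta/\ln2$. □
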